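# Complete monotonicity properties of Tsallis entropy of the Poisson, binomial and negative binomial distributions for orders between one and two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi and Tsallis entropies of order $\alpha$ are determined by the sum $\psi$ of the $\alpha$th powers of the probabilities. For $1\le\alpha\le2$ we prove that $\psi$ is completely monotone in the intensity of the Poisson distribution, in the number of trials of the binomial and multinomial distributions, and separately in the shape and in the scale of the negative binomial distribution. Hence, for $1<\alpha\le2$, all derivatives or differences of Tsallis entropy alternate in sign. The range $1\le\alpha\le2$ is exact for the Poisson family, and for the binomial family if all success probabilities are allowed. The main step is to show that $\sum_k\binom nk^\alpha x^ky^{n-k}$, $n\ge0$, is a Stieltjes moment sequence for all $x,y>0$ if and only if $1\le\alpha\le2$. For these $\alpha$ it yields a positive product formula for the Le Roy function $\sum_k z^k/(k!)^\alpha$.

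**Keywords:** Rényi entropy, Tsallis entropy, Poisson distribution, binomial distribution, complete monotonicity, Le Roy function.

## 1. Introduction

Counts of random events are usually modelled by the Poisson, binomial or negative binomial distribution, and one would like to know how the uncertainty of a count grows with the amount of observation. For a discrete distribution $\{p_k\}$ and $\alpha>0$, $\alpha\neq1$, Rényi and Tsallis entropies are
$$H_R^\alpha=\frac{\log\psi}{1-\alpha},\qquad H_T^\alpha=\frac{1-\psi}{\alpha-1},\qquad\text{where }\ \psi=\sum_kp_k^\alpha .$$
Using Karamata's inequality, Braiman, Malyarenko, Mishura and Rudyk [4] proved that for the Poisson distribution $\psi$ is monotone in the intensity. They also showed that Shannon entropy is increasing and concave. Further entropies were treated in [6]. We study the signs of all the derivatives. A function $f$ is *completely monotone* if $(-1)^mf^{(m)}\ge0$ for every $m\ge0$. For sequences, derivatives are replaced by forward differences.

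Two orders have been understood so far. The derivative of Shannon entropy is completely monotone in the mean of the Poisson and negative binomial distributions, see [2, 14]. This rests on an integral representation of $\log k!$ (compare [12]). For $\alpha=2$, where Parseval's identity is available, Abel, Gawronski and Neuschel [1] proved complete monotonicity of $\psi$ for the same families. Neither tool applies to a fractional order. For the heat flow with arbitrary initial data, Wu, Yu and Guo [16] conjectured that the derivatives of Tsallis entropy alternate for all $1<\alpha<2$. That would imply the corresponding statement for Shannon entropy, which Gu and Sellke [7] have refuted.

The purpose of this paper is to prove that, for the classical counting distributions, alternation does hold for all orders between 1 and 2. Everything follows from a moment representation of the polynomials
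$$P_n(x,y)=\sum_{k=0}^n\binom nk^\alpha x^ky^{n-k}.$$
Kabluchko and Marynych [10] recently showed that the polynomials $P_n(x,1)$ are all real-rooted exactly when $\alpha=1$ or $\alpha\ge2$. The closest analogue of our representation concerns $\binom{\alpha n}{\alpha k}$ in place of $\binom nk^\alpha$. For those coefficients Hara and Hino [8] found an explicit integral formula, and the resulting product formula for the Mittag-Leffler function is positive for $1\le\alpha\le2$, see [13]. A comparison with coefficients of that type gives the easy part of our proof (Lemma 1). The remaining work is caused by the branch points of $\Gamma^\alpha$.

Section 2 deals with the binomial distribution, and Section 3 with the Poisson and negative binomial distributions. Section 4 contains the product formula and other by-products. Auxiliary statements on gamma functions are proved in the Appendix.

## 2. Analytical properties of entropies of binomial distribution as functions of the number of trials $n$

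For the binomial distribution $\psi=P_n(p^\alpha,(1-p)^\alpha)$. In Theorem 1 below we represent $P_n(x,y)$ as the $n$th moment of a positive measure. We first construct a signed density for this measure and then prove that it is non-negative.

In Lemmas 1–3 and in the Appendix we assume that $1<\alpha<2$ and put
$$\beta=\alpha-1,\qquad\eta=\beta/2,\qquad\gamma=2-\alpha,\qquad X=x^{1/\alpha},\qquad Y=y^{1/\alpha}.$$
We write $B$ for the beta function and $(a)_j$ for the rising factorial. The symbol $t_+^s$ means $t^s$ for $t>0$ and $0$ otherwise. Powers of $\Gamma$ are defined by the branch of $\log\Gamma$ on $\mathbb C\setminus(-\infty,0]$ that is real on $(0,\infty)$. Let
$$C(j,k)=\frac{\Gamma(j+k+1)}{\Gamma(j+1)\Gamma(k+1)},\qquad G(s)=\alpha^s\Gamma(s/\alpha)^\alpha,\qquad A(s)=\frac{G(s)}{\Gamma(s)},\qquad E(s)=\frac{\Gamma(s-\eta)}{G(s)}.$$
Direct substitution gives
$$C(j,k)^\alpha=\alpha^\alpha A(\alpha j+\alpha k+\alpha)\,E(\alpha j+\alpha)\,E(\alpha k+\alpha)\,C(\alpha j+\eta,\alpha k+\eta).\tag{1}$$
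By Lemma A.1, there are positive measures $\mathfrak a,\mathfrak e$ on $(0,1]$, with $\mathfrak a$ absolutely continuous, such that
$$A(s)=\int v^s\,\mathfrak a(dv)\quad(s>0),\qquad E(s)=\int v^s\,\mathfrak e(dv)\quad(s>\eta).\tag{2}$$
For complex $a,b$ put
$$c=1-a-b,\qquad M(a,b)=\pi(\cot\pi a+\cot\pi b)\,C(-a,-b)^\alpha .$$

**Lemma 1.** *There is a real symmetric function $\rho$ on $(0,\infty)^2$, non-negative on $(0,1)^2$, such that*
$$M(a,b)=\iint x^{a-1}y^{b-1}\rho(x,y)\,dx\,dy\tag{3}$$
*with absolute convergence for $\operatorname{Re}a,\operatorname{Re}b>\eta/\alpha$, $\operatorname{Re}c>0$. If $\rho\ge0$ a.e. on $(0,\infty)^2$, then for all $x,y>0$ the numbers $P_n(x,y)$ are the moments of a probability measure on $[0,(X+Y)^\alpha]$.*

*Proof.* Put $a'=\alpha a-\eta$, $b'=\alpha b-\eta$ and $\chi(a)=\sin\big(\pi\beta(a-\frac12)\big)/\sin\pi a$. Then $\cot\pi a=\cot\pi a'+\chi(a)/\sin\pi a'$. Formula (1) and the reflection formula give
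$$M=\alpha^\alpha A(\alpha c)E(\alpha-\alpha a)E(\alpha-\alpha b)\big[B(a',b')+\chi(a)B(a',\alpha c)+\chi(b)B(b',\alpha c)\big].$$
Every factor is a transform $\iint x^ay^b\,dm$ of a measure $m$.

- For $B(a',b')$ the measure is positive and lies on the curve $X+Y=1$.
- For $B(a',\alpha c)$ it lies on $Y=X+1$, and for $B(b',\alpha c)$ on $X=Y+1$.
- The function $\chi$ is analytic in $0<\operatorname{Re}a<1$ and decays exponentially on vertical lines. So $\chi(a)$ corresponds to a signed measure on $\{y=1\}$, and $\chi(b)$ to one on $\{x=1\}$.
- By (2), the factors outside the brackets correspond to positive measures on $[1,\infty)^2$.

Products correspond to multiplicative convolutions. The measure for $A(\alpha c)$ has a density on the diagonal, and the three curves are transversal to the rays from the origin. Thus the resulting measure has a density, which gives (3). The second and third terms in the brackets contribute only to $\{y>1\}$ and $\{x>1\}$. Hence $\rho\ge0$ on $(0,1)^2$.

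Now suppose that $\rho\ge0$ a.e., and put $\omega_{x,y}(dw)=\rho(x/w,y/w)\,dw/w$. By (3), the Mellin transform in $(x,y)$ of $\int(1+w)^{-1}\omega_{x,y}(dw)$ is
$$\frac{\pi M(a,b)}{\sin\pi(a+b)}=\frac{\pi^2C(-a,-b)^\alpha}{\sin\pi a\,\sin\pi b}.$$
Since $\alpha<2$, Stirling's formula shows that this function decays exponentially on vertical planes. It also shows that, for small $x,y$, both contours in the inversion integral can be moved to $-\infty$. The residues add up to $\sum_{j,k\ge0}C(j,k)^\alpha(-x)^j(-y)^k$. Therefore, for a.e. $(x,y)$ and all small $t>0$,
$$\int\frac{\omega_{x,y}(dw)}{1+tw}=\sum_{n\ge0}(-t)^nP_n(x,y).$$
Differentiating and letting $t\downarrow0$, we see that the moments of $\omega_{x,y}$ are $P_n(x,y)$. As $P_n\le(X+Y)^{\alpha n}$, its support lies in $[0,(X+Y)^\alpha]$. Weak limits cover the remaining $(x,y)$. ∎

By symmetry, it remains to study $\rho$ for $y>\max(1,x)$. We use two families of positive measures from the Appendix. By Lemma A.1, for $r>0$ there is a probability measure $\nu_r$ on $(0,e^\alpha(1+r)^\alpha]$ with
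$$C(l,rl)^\alpha=\int u^l\,\nu_r(du),\qquad l>0.\tag{4}$$
By Lemma A.3, for $0<\delta<1$ there is a measure $\mathcal N_\delta\ge0$ on $\{u,v>0:\ u^{1/\alpha}+v^{1/\alpha}\le1\}$ with
$$N_\delta(l,c):=B(l+\delta,c)^\alpha\,\frac{\Gamma(c+\delta)}{l\,\Gamma(c)}=\iint u^lv^c\,\mathcal N_\delta(du,dv),\qquad l,c>0.\tag{5}$$
Define positive measures $Q_0,Q_1$ on $(0,\infty)$ by
$$\int\varphi\,dQ_0=\int_0^\infty\!\!\int\varphi(uy^{-r})\,\nu_r(du)\,dr,$$
$$\int\varphi\,dQ_1=\int_0^1\Big(\frac{\sin\pi\theta}\pi\Big)^\alpha\Gamma(\theta)\iint\varphi(u)(yv)^\theta\,\mathcal N_{1-\theta}(du,dv)\,d\theta .$$
Define $Q_2$ as $Q_1$, but with the extra factor $(1-xv)_+^{-\theta}$ in the inner integral. Finally, let
$$K(t)=\frac{\sin\pi\gamma}{t+t^{-1}-2\cos\pi\gamma},\qquad H(t)=tK'(t).$$
For $t>0$, $K(t)$ is a decreasing function of $|\log t|$. For $|t|<1$ we have $H(t)=\sum_{l\ge1}l\sin(\pi\gamma l)\,t^l$.

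**Lemma 2.** *If $y>\max(1,x)$ and $z=x/y$, then $\int H(zu)\,(Q_0+Q_2)(du)\ge0$.*

*Proof.* Put $u_*=(1-1/Y)^\alpha$. We first show that
$$\int_{-1}^\infty C(l,k)^\alpha y^{-k}\,dk=\int u^l\,\mu(du),\qquad l>0,\tag{6}$$
for a positive measure $\mu$ on $(0,1/u_*]$.

Let $k_0=-(1+\eta)/\alpha\in(-1,0)$. For $-1<k\le k_0$ the integrand is completely monotone in $l$ by Lemma A.1, so this range contributes a measure on $(0,1]$. By (1) and (2), the integral over $k>k_0$ is a positive mixture, over $v_0,v_1,v_2\in(0,1]$, of the functions
$$(v_0v_1)^{\alpha l}\int_{-1}^\infty C(J,\tau)Z^\tau\,d\tau,\qquad J=\alpha l+\eta,\quad Z=\frac{v_0v_2}Y\le\frac1Y .$$
Ramanujan's formula [9, Ch. XI] states that
$$\int_0^\infty\frac{\xi^\tau\,d\tau}{\Gamma(\tau+1)}=e^\xi-\int_0^\infty\frac{e^{-\xi s}\,ds}{s(\pi^2+\log^2s)},\qquad\xi>0 .$$
Differentiate it in $\xi$, put $\xi=Zt$ and integrate against $t^Je^{-t}dt/\Gamma(J+1)$. This gives
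$$\int_{-1}^\infty C(J,\tau)Z^\tau d\tau=(1-Z)^{-J-1}+\int_0^\infty\frac{(1+Zs)^{-J-1}}{\pi^2+\log^2s}\,ds .$$
Since $(1-Z)^{-\alpha}\le1/u_*$, we obtain (6).

By (4), by (5) with $c=\theta$, and by the identity $C(l,-\theta)=\pi^{-1}\sin(\pi\theta)B(l+1-\theta,\theta)$,
$$\int u^l\,dQ_0=\frac1l\int_0^\infty C(l,k)^\alpha y^{-k}dk,\qquad\int u^l\,dQ_1=\frac1l\int_{-1}^0C(l,k)^\alpha y^{-k}dk.\tag{7}$$
Uniqueness of the Mellin transform now gives $(Q_0+Q_1)(du)=\mu((u,\infty))\,du/u$.

On the support of $\mathcal N_\delta$, the inequality $u>u_*$ implies $v<1/y<1/x$, and then $(1-xv)_+^{-\theta}\ge1$. So $Q_2\ge Q_1$ on $(u_*,1]$. Both measures vanish on $(1,\infty)$, and $H(zu)\ge0$ for $u\le1$. Consequently,
$$\int H(zu)\,(Q_0+Q_2)(du)\ge\int_{u_*}^\infty H(zu)\,\mu((u,\infty))\,\frac{du}u=\int_{(u_*,1/u_*]}\big(K(zu)-K(zu_*)\big)\,\mu(du).$$
The last integrand is non-negative, because $zu_*\le zu\le1/(zu_*)$. ∎

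**Lemma 3.** *For a.e. $(x,y)$ with $y>\max(1,x)$, and $z=x/y$,*
$$\pi y\,\rho(x,y)=\int H(zu)\,(Q_0+Q_2)(du).\tag{8}$$

*Proof.* We prove (8) for large $y$ and show that both sides are analytic in $y$. Constants may depend on $x$.

*Step 1: continuation of the Mellin transform.* Fix $b_0\in(1/\alpha,1-\eta/\alpha)$. For $\operatorname{Re}b=b_0$ we have $M(a,b)=O(|a|^{-\alpha b_0})$ on vertical lines, which is integrable. By (3), for a.e. $x$ and all $b$ on this line,
$$f(b):=\int_0^\infty y^{b-1}\rho(x,y)\,dy=\frac1{2\pi i}\int_{\operatorname{Re}a=a_0}M(a,b)x^{-a}\,da,\qquad\frac\eta\alpha<a_0<1-b_0 .$$
In terms of $c=1-a-b$ this reads
$$f(b)=\frac{x^{b-1}}{\Gamma(1-b)^\alpha}\,\frac1{2i}\int_{\operatorname{Re}c=c_0}\frac{\Gamma(c)^\alpha}{\Gamma(b+c)^\alpha}\big(\cot\pi b-\cot\pi(b+c)\big)x^c\,dc+\sum_{0\le j<\operatorname{Re}b+c_0-1}\Big(\frac{(1-b)_j}{j!}\Big)^\alpha x^j.\tag{9}$$
Here $c_0=1-a_0-b_0$, so that the sum is empty. The power of $(1-b)_j$ is taken factor by factor. By the residue theorem, the right side does not depend on $c_0>0$ as long as $\operatorname{Re}b+c_0\notin\mathbb Z$. Thus (9) continues $f$ analytically to $\{\operatorname{Re}b\ge b_0\}\setminus[1,\infty)$, with boundary values at the non-integer points of the cut.

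*Step 2: two bounds.* In this domain
$$|f(b)|\le e^{O(|b|)}.\tag{10}$$
Indeed, choose $c_0\in[\frac14,1]$ so that $\operatorname{Re}b+c_0$ is at distance at least $\frac14$ from $\mathbb Z$. We have
$$\frac{\Gamma(c)}{\Gamma(1-b)\Gamma(b+c)}=\frac{\sin\pi b}\pi B(b,c),$$
and Stirling's formula gives $|B(b,c)|\le e^{O(|b|)}(1+|c|)^{-b_0}$. The factor $|\sin\pi b|^\alpha$ absorbs the poles of $\cot\pi b$. The finite sum in (9) is also $e^{O(|b|)}$.

For $\operatorname{Im}b\ge\max(1,\operatorname{Re}b)$ we need the sharper bound
$$|f(b)|\lesssim|b|\,\max\Big\{x,\ \big(1+Xe^{-\pi\gamma\operatorname{Im}b/(\alpha\operatorname{Re}b)}\big)^\alpha\Big\}^{\operatorname{Re}b}.\tag{11}$$
The singularities of $M$ in $a$ are the poles $0,-1,\dots$ and the cuts $[1,\infty)$ and $1-b+[0,\infty)$. So $f(b)$ is the integral of $M(a,b)x^{-a}/(2\pi i)$ along the broken line through
$$\tfrac12-b-i\infty,\qquad\tfrac12-b,\qquad\tfrac12,\qquad\tfrac12+i\infty .$$
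On this line $|\sin\pi\zeta|\asymp e^{\pi|\operatorname{Im}\zeta|}$ for $\zeta=a,b,c$.

By the reflection formula, $|M|\lesssim|B(a,b)|^\alpha$ on the upper ray and $|M|\lesssim|B(c,b)|^\alpha$ on the lower ray. The function $\operatorname{Im}\zeta\cdot\arg\zeta$ is convex and homogeneous in the right half-plane, hence subadditive. Therefore Stirling's formula gives $|B(\zeta,b)|\lesssim|b/(\zeta+b)|^{b_0}$ for $\operatorname{Re}\zeta=\frac12$, $\operatorname{Im}\zeta\ge0$. The two rays thus contribute $O(|b|)$ and $O(|b|x^{\operatorname{Re}b})$.

On the segment $a=\frac12-sb$, $0\le s\le1$,
$$|M|=\frac\pi{|\sin\pi a|}\Big|\frac{\sin\pi b}{\sin\pi c}\Big|^\beta\Big|\frac{\Gamma(b)}{\Gamma(\frac12+sb)\Gamma(\frac12+(1-s)b)}\Big|^\alpha\lesssim e^{\alpha h(s)\operatorname{Re}b-\pi\gamma s\operatorname{Im}b},$$
where $h(s)=-s\log s-(1-s)\log(1-s)$. Since $\max_s(h(s)+s\log t)=\log(1+t)$, we get (11).

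*Step 3: inversion.* In the sense of distributions in $y$,
$$\rho(x,y)=\frac1{2\pi i}\int_{\operatorname{Re}b=b_0}f(b)y^{-b}\,db,\qquad\text{and }\ f(\bar b)=\overline{f(b)}.$$
Let $y$ range over a compact subset of $(\max(1,x),\infty)$. By (11), both halves of the contour can be tilted slightly to the right. The integral then converges exponentially, also for nearby complex $y$. So $\rho(x,\cdot)$ agrees a.e. on $(\max(1,x),\infty)$ with a real-analytic function. For large $y$, (10) and (11) allow us to fold the contour onto the cut:
$$\pi\rho(x,y)=\int_1^\infty\operatorname{Im}f(b+i0)\,y^{-b}\,db.\tag{12}$$

*Step 4: the jump.* Let $b=l+\delta$, where $l\ge1$ is an integer and $0<\delta<1$. Put $\theta=1-\delta$ and take $0<c_0<\theta$ in (9). On the upper side of the cut, $\Gamma(1-b)^{-\alpha}$ has argument $-\pi\alpha l$, and the $j$th term of the sum has argument $-\pi\alpha j$. Since $-\sin\pi\alpha j=\sin\pi\gamma j$,
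$$\operatorname{Im}f(b+i0)=\sum_{j<l}\sin(\pi\gamma j)\,C(j,b-1-j)^\alpha x^j+\sin(\pi\gamma l)\Big(\frac{\sin\pi\theta}\pi\Big)^\alpha x^{b-1}m_l(\theta),$$
where
$$m_l(\theta)=\frac{\pi l}{\sin\pi\theta}\cdot\frac1{2\pi i}\int_{\operatorname{Re}c=c_0}N_\delta(l,c)\,\frac{\Gamma(\theta-c)}{\Gamma(1-c)}\,x^c\,dc .$$
Here we used
$$\cot\pi\delta-\cot\pi(\delta+c)=\frac{\Gamma(\delta+c)\Gamma(\theta-c)}{\sin(\pi\theta)\,\Gamma(c)\Gamma(1-c)}.$$
The beta integral gives
$$\int_0^\infty x^{-c-1}(xv)^\theta(1-xv)_+^{-\theta}\,dx=v^c\,\Gamma(\delta)\frac{\Gamma(\theta-c)}{\Gamma(1-c)}.$$
So (5) and Mellin inversion show that, for a.e. $(x,\theta)$ and all $l$,
$$m_l(\theta)=l\,\Gamma(\theta)\iint u^l(xv)^\theta(1-xv)_+^{-\theta}\,\mathcal N_\delta(du,dv).$$
Insert this into (12), substitute $k=b-1-j$ in the first sum and use (7). For large $y$ we obtain
$$\pi y\,\rho(x,y)=\sum_{l\ge1}l\sin(\pi\gamma l)\,z^l\int u^l\,(Q_0+Q_2)(du).$$
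The measure $Q_0+Q_2$ is supported in $(0,1/u_*]$. Its first moment is finite, by (7) and by (10) on $1<b<2$. Hence the rearrangements are absolutely convergent for large $y$, and (8) holds for such $y$.

*Step 5: analyticity of the right side.* The function $H$ is rational, vanishes at $0$, and has poles only at $e^{\pm i\pi\gamma}$. The $Q_2$-term depends on $y$ only through $y^\theta H(xu/y)$ with $u\le1$, so it is analytic for $y>x$. The $Q_0$-term equals
$$\int_0^\infty\!\!\int H(xuy^{-1-r})\,\nu_r(du)\,dr .$$
Let $y$ lie in a small complex neighbourhood of a point $y_0>1$. For large $r$ the argument of $H$ is exponentially small. For bounded $r$ it stays in a narrow sector around $(0,\infty)$. So this term is analytic too, and (8) extends to $y>\max(1,x)$. ∎

**Theorem 1.** *Let $\alpha>0$. Probability measures $\omega_{x,y}$ on $[0,\infty)$ such that*
$$\sum_{k=0}^n\binom nk^\alpha x^ky^{n-k}=\int w^n\,\omega_{x,y}(dw),\qquad n\ge0,$$
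*exist for all $x,y>0$ if and only if $1\le\alpha\le2$. In that case $\omega_{x,y}$ is supported in $[0,(x^{1/\alpha}+y^{1/\alpha})^\alpha]$.*

*Proof.* For $1<\alpha<2$, Lemmas 1–3 and symmetry give $\rho\ge0$ a.e., and the last part of Lemma 1 applies. The cases $\alpha=1,2$ follow by taking weak limits.

For $\alpha<1$ we have $P_2<P_1^2$, which is impossible for moments.

Let $\alpha>2$, and suppose that $\omega_{x,1}$ exists for arbitrarily small $x$. Its support lies in $[0,(1+X)^\alpha]$, so
$$\int(w-1)^3\,d\omega_{x,1}\le\big((1+X)^\alpha-1\big)\int(w-1)^2\,d\omega_{x,1}.$$
Since $P_n(x,1)=1+n^\alpha x+O(x^2)$, the right side is $o(x)$, while the left side equals $(3^\alpha-3\cdot2^\alpha+3)x+O(x^2)$. The coefficient is a third difference of $t^\alpha$, and is positive for $\alpha>2$. This is a contradiction. ∎

**Corollary 1.** *Let $1<\alpha\le2$. For the binomial or multinomial distribution with $n$ trials and fixed probabilities, $\psi$ is a completely monotone sequence in $n\ge0$. Thus $(-1)^{m-1}\Delta^mH_T^\alpha\ge0$ for all $m\ge1$, and $H_R^\alpha$ is concave in $n$. For $\alpha>2$, complete monotonicity fails for all sufficiently small positive success probabilities.*

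*Proof.* Let $P_n(x_1,\dots,x_d)$ be the analogous sum with multinomial coefficients. If $P_n(x_1,\dots,x_{d-1})=\int w^n\omega(dw)$ for all $n$, then $P_n(x_1,\dots,x_d)=\int P_n(w,x_d)\,\omega(dw)$. By induction all these sequences are moment sequences on $[0,\infty)$. For $x_i=p_i^\alpha$ they are bounded by 1, so the measure lies on $[0,1]$. Such sequences are completely monotone and log-convex. The last assertion follows from Hausdorff's moment theorem and the proof of Theorem 1. ∎

## 3. Analytical properties of entropies of Poisson and negative binomial distributions as functions of their parameters

For the Poisson distribution with intensity $\lambda$ we keep the notation of [4]:
$$\psi(\alpha,\lambda)=e^{-\alpha\lambda}\sum_{k=0}^\infty\Big(\frac{\lambda^k}{k!}\Big)^\alpha .$$

**Theorem 2.** *Let $\alpha>0$. The function $\psi(\alpha,\cdot)$ is completely monotone on $(0,\infty)$ if and only if $1\le\alpha\le2$. In particular, for $\alpha>1$ the inequalities $(-1)^{m-1}\partial_\lambda^mH_T^\alpha\ge0$ hold for all $m\ge1$ and $\lambda>0$ if and only if $\alpha\le2$.*

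*Proof.* Let $1\le\alpha\le2$. Let $\omega_m$ be the measure on $[0,1]$ given by Theorem 1 for the success probability $1/m$. The function $\int w^{m\lambda}\omega_m(dw)$ is completely monotone in $\lambda$. It lies between the binomial power sums for $\lfloor m\lambda\rfloor$ and $\lceil m\lambda\rceil$ trials. Both binomial distributions converge to the Poisson distribution in $\ell^1$, hence in $\ell^\alpha$. So $\psi(\alpha,\cdot)$ is a pointwise limit of completely monotone functions.

For $\alpha<1$ we have $\psi(\alpha,\lambda)>1=\psi(\alpha,0+)$, so $\psi$ is not decreasing.

For $\alpha>2$ we have $\psi(\alpha,\lambda)=e^{-\alpha\lambda}+o(\lambda^2)$ as $\lambda\downarrow0$. If $\psi(\alpha,\lambda)=\mathsf Ee^{-\lambda S}$ with $S\ge0$, then $S$ has mean $\alpha$ and variance zero. Thus $\psi(\alpha,\lambda)=e^{-\alpha\lambda}$, which is false. ∎

**Theorem 3.** *Let $\psi$ be the power sum of the negative binomial distribution $\frac{(r)_k}{k!}p^k(1-p)^r$, $k\ge0$.*

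1. *For fixed $p\in(0,1)$, it is completely monotone in the shape $r>0$ if and only if $1\le\alpha\le2$.*
2. *For fixed $r>0$ and $1\le\alpha\le2$, it is completely monotone in the scale $\lambda=p/(1-p)>0$.*

*Proof.* In proving complete monotonicity we may assume $1<\alpha<2$ and then pass to the limit.

1\) Put $x=p^\alpha<1$ and let $c_0\to\infty$ in (9). The integral tends to zero. For a.e. $x$ we get
$$\sum_{k\ge0}\Big(\frac{(r)_k}{k!}\Big)^\alpha x^k=\int_0^\infty y^{-r}\rho(x,y)\,dy,\qquad\operatorname{Re}r=1-b_0 .$$
The left side is analytic for $\operatorname{Re}r>0$, and $\rho\ge0$. The transform of a positive measure converges up to its nearest real singularities, so the identity holds for all $r>0$. Thus $\psi$ is a positive mixture of the exponentials $((1-p)^\alpha/y)^r$. As $\psi\le1$, only non-increasing exponentials occur. The remaining $p$ follow by continuity.

Necessity is proved as in Theorem 2, since $\psi=(1-p)^{\alpha r}(1+O(r^\alpha))$ as $r\downarrow0$.

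2\) With $s=\alpha(r+k)$, formula (2) gives
$$\frac{\Gamma(r+k)^\alpha}{(1+\lambda)^s}=\int\!\!\int_0^\infty v^st^{s-1}e^{-\alpha(1+\lambda)t}\,dt\,\mathfrak a(dv).$$
Summing over $k$, we obtain
$$\psi=\Gamma(r)^{-\alpha}\int\!\!\int_0^\infty v^{\alpha r}t^{\alpha r-1}e^{-\alpha t}\,e^{-\alpha\lambda t(1-v)}\,\psi(\alpha,\lambda tv)\,dt\,\mathfrak a(dv).$$
The integrand is completely monotone in $\lambda$ by Theorem 2. ∎

**Remark 1.** For $\alpha<1$ the function $\psi(\alpha,\cdot)$ increases [4]. We do not decide here whether its derivative is completely monotone. Nor do we claim that the derivatives of Rényi entropy alternate beyond the second one.

## 4. By-product identities and inequalities

The Le Roy function $L_\alpha(z)=\sum_{k\ge0}z^k/(k!)^\alpha$ normalizes the Conway–Maxwell–Poisson distribution $\mathrm{CMP}(x,\alpha)$, whose probabilities are proportional to $x^k/(k!)^\alpha$, see [5].

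**Corollary 2.** *Let $\alpha>0$. A product formula*
$$L_\alpha(xz)L_\alpha(yz)=\int L_\alpha(wz)\,\omega_{x,y}(dw),\qquad z\in\mathbb C,$$
*with positive measures $\omega_{x,y}$ on $[0,\infty)$ holds for all $x,y>0$ if and only if $1\le\alpha\le2$. For these $\alpha$, the sum of independent $\mathrm{CMP}(x,\alpha)$ and $\mathrm{CMP}(y,\alpha)$ variables is distributed as a mixture of the laws $\mathrm{CMP}(w,\alpha)$.*

*Proof.* The coefficient of $z^n$ on the left is $P_n(x,y)/(n!)^\alpha$, so the first assertion is Theorem 1. The generating function of $\mathrm{CMP}(w,\alpha)$ is $L_\alpha(wz)/L_\alpha(w)$. Hence the mixing law is $L_\alpha(w)\,\omega_{x,y}(dw)/(L_\alpha(x)L_\alpha(y))$. ∎

For $\alpha=1$ this formula is $e^{xz}e^{yz}=e^{(x+y)z}$. For $\alpha=2$ it is the product formula for the Bessel function $J_0$, which underlies Kingman's radial random walks in the plane [11].

Differentiating $\psi(\alpha,\lambda)$ term by term and applying Theorem 2, we obtain the following inequalities.

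**Corollary 3.** *For $1\le\alpha\le2$, $\lambda>0$ and every integer $m\ge1$,*
$$\sum_{k=0}^\infty\frac{\lambda^{\alpha k}}{(k!)^\alpha}\sum_{i=0}^m\binom mi\frac{(-\alpha k)_i}{(\alpha\lambda)^i}\ge0 .$$
*For each $\alpha>2$ this fails for some $m$ and $\lambda$.*

The case $m=1$ is the inequality proved for all $\alpha>1$ in [4, Section 4].

## Appendix

By Bernstein's theorem, in one or two variables, completely monotone functions are the Laplace transforms of positive measures on the half-line or the quadrant. They are closed under sums, products and pointwise limits (see [15] for one variable).

Suppose that $(\log F)'(s)\to0$ as $s\to\infty$ and $(\log F)''(s)=\int_0^\infty te^{-st}k(t)\,dt$. Then we call $k$ the *index* of $F$. If $k\ge0$, then $-(\log F)'$ is completely monotone, and hence so is $F$. Indices are computed factor by factor. The functions
$$\Gamma(s+d),\qquad\Gamma\Big(\frac{s+d}\alpha\Big),\qquad\frac1{s+d}$$
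contribute, respectively,
$$\frac{e^{-dt}}{1-e^{-t}},\qquad\frac{e^{-dt}}{1-e^{-\alpha t}},\qquad e^{-dt}.$$
In every application below, the condition at infinity follows from Stirling's formula.

**Lemma A.1.** *Representations (2) and (4) hold. For $-1<k<0$, the function $C(l,k)^\alpha$ is completely monotone in $l>0$. The index $\kappa$ of $A$ satisfies*
$$\kappa(0)=\eta,\qquad\kappa'\ge0,\qquad\kappa'(0)\ge\eta/3,\qquad\kappa''+\kappa'\ge0,\qquad\kappa+\kappa'\le\beta.\tag{13}$$

*Proof.* We have $\kappa(t)=\alpha/(1-e^{-\alpha t})-1/(1-e^{-t})$. Put $v=1-e^{-t}$. Then $1-(1-v)^\alpha=\alpha v(1-g(v))$, where $g(v)=\eta v+\dots$ has non-negative Taylor coefficients because $1<\alpha<2$. The same is true of $\kappa=g/(v(1-g))$. So $e^t\kappa'=d\kappa/dv$ is non-negative and increasing. Together with $\kappa'(0)=\eta(\alpha+1)/6$ and $\kappa(\infty)=\beta$, this gives (13).

The function $s^\eta A(s)$ has index $\kappa-\eta\ge0$. Hence $A$ is completely monotone and its measure is absolutely continuous. The index of $E$ is
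$$\frac{e^{\alpha t/2}}2\Big(\frac1{\sinh(t/2)}-\frac\alpha{\sinh(\alpha t/2)}\Big)\ge0 .$$
For $-1<k<0$, the index of $C(\cdot,k)^\alpha$ is $\alpha(e^{-kt}-1)/(e^t-1)\ge0$.

Representation (4) is essentially due to Alzer [3]. Put $R=(1+r)^{1+r}r^{-r}\le e(1+r)$. The index of $(C(l,rl)R^{-l})^\alpha$ is $\alpha(g_t(1+r)-g_t(1)-g_t(r))$, where $g_t(s)=1/(e^{t/s}-1)$. It is non-negative because $g_t(s)/s$ increases in $s$. ∎

**Lemma A.2.** *The function $\Phi=1/A$ has the form $\Phi(s)=\int_0^\infty(1-e^{-st})\Pi(t)\,dt$, where $\Pi>0$ and $(e^t-1)^{1+\eta}\Pi(t)$ is non-decreasing.*

*Proof.* The function $\Phi(s)/s$ has index $1-\kappa>0$, so it is the Laplace transform of a positive measure. It is a constant multiple of
$$s^{\eta-1}\exp\Big(-\int_0^\infty e^{-st}\,\frac{\kappa(t)-\eta}t\,dt\Big).$$
Expanding the exponential, we see that the measure has a density $T$ such that $t^\eta T(t)$ is smooth on $[0,\infty)$ and positive at $0$.

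The logarithmic derivative of the transform gives $tT=(1-\kappa)*T$, where $*$ is convolution on $[0,\infty)$. In particular $T>0$. Differentiating, with $\Pi=-T'$, we get
$$t\Pi=\eta T+\kappa'*T>0.\tag{14}$$
As $T(\infty)=\Phi(0+)=0$, the representation of $\Phi$ follows.

Since $\kappa\ge\eta$, (13) gives $\kappa'\le\beta-\kappa\le\frac\eta{1-\eta}(1-\kappa)$. Hence $\kappa'*T\le\frac\eta{1-\eta}tT$, and
$$t\Pi\le\eta T\,\frac{1-\eta+t}{1-\eta}.$$
Differentiating (14) and using (13), we also get
$$(t\Pi)'+(t+\eta)\Pi=(\eta+\kappa'(0))T+(\kappa''+\kappa')*T\ge\tfrac43\eta T .$$
Put $\vartheta=1/t-1/(e^t-1)$, so that $\vartheta\le\min(\frac12,\frac1t)$. The last two inequalities give
$$\frac d{dt}\log\big((e^t-1)^{1+\eta}\Pi\big)\ge\eta-(1+\eta)\vartheta+\frac{4(1-\eta)}{3(1-\eta+t)}.$$
The right side is concave in $\eta\in[0,\frac12]$, so it suffices to check that it is non-negative at the endpoints.

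At $\eta=0$ we need $(3-t)(e^t-1)\le3t(1+t)$. The Taylor series shows that the left side is at most $3t+t^2/2$.

At $\eta=\frac12$ the expression is at least $\frac4{15}-\frac14>0$ for $t\le2$. For $t\ge2$ it is at least $(6t^2-7t-9)/(6t(1+2t))>0$. ∎

**Lemma A.3.** *For $0<\delta<1$, representation (5) holds with a positive measure on $\{u,v>0:\ u^{1/\alpha}+v^{1/\alpha}\le1\}$.*

*Proof.* It suffices to prove that $N_\delta$ is completely monotone in $(l,c)$. Indeed, Stirling's formula along the rays $(l,c)=n(s,1-s)$ then gives $u^sv^{1-s}\le(s^s(1-s)^{1-s})^\alpha$ on the support. Taking $s=u^{1/\alpha}/(u^{1/\alpha}+v^{1/\alpha})$ gives the stated restriction.

Put $D=\alpha\delta$, $p=\alpha l+D>D$ and $q=\alpha c>0$. Then
$$N_\delta=\frac{\alpha\,G(p)G(q)}{(p-D)\,G(p+q)}\cdot\frac{\Gamma((q+D)/\alpha)}{\Gamma(q/\alpha)} .$$

*Case 1: $D\ge\frac12$.* With $s=\min(D,1)$,
$$N_\delta=\alpha\,B(p-s,q+s-\eta)\cdot E(p+q)\cdot A(p)\cdot\frac{\Gamma(p)}{\Gamma(p+1-s)}\cdot\frac{p-s}{p-D}\cdot\frac{G(q)\,\Gamma((q+D)/\alpha)}{\Gamma(q/\alpha)\,\Gamma(q+s-\eta)}.$$
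All factors except possibly the last are completely monotone. The index of the last one is
$$\frac{\beta+e^{-Dt}}{1-e^{-\alpha t}}-\frac{e^{(\eta-s)t}}{1-e^{-t}}.$$
It is non-negative provided that
$$\beta e^{st}+e^{(s-D)t}\ge\frac{\sinh(\alpha t/2)}{\sinh(t/2)}.$$
By convexity in $\alpha\in[1,2]$, the right side is at most $1+\beta(2\cosh\frac t2-1)$. The left side is at least $1+\beta e^{t/2}$ if $D\le1$, and at least $1+\beta(e^t-t)$ if $1<D<\alpha$. Both $e^{t/2}$ and $e^t-t$ are at least $2\cosh\frac t2-1$, which settles this case.

*Case 2: $D<\frac12$.* Put $d=D-\eta$. For $U,V>0$ let
$$n(U,V)=(1-U-V)^{-d}\,V^D(1-V)^{-1-\eta}\quad\text{if }U+V<1,$$
and $n(U,V)=0$ otherwise. Two beta integrals give
$$\hat n(p,q):=\iint U^{p-1}V^{q-1}n\,dU\,dV=\frac{\Gamma(1-d)\Gamma(p)\Gamma(p-D)\Gamma(q+D)}{\Gamma(p+1-d)\Gamma(p+q)}.$$
So, up to a positive constant, $N_\delta$ equals
$$\frac{A(p)\Gamma(p+1-d)}{\Gamma(p+1-D)}\cdot\frac{\Gamma(q)\Gamma((q+D)/\alpha)}{\Gamma(q+D)\Gamma(q/\alpha)}\cdot\Big[\hat n+A(q)\big(\Phi(p+q)-\Phi(q)\big)\hat n\Big].$$
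The index of the first factor is
$$\kappa-e^{-(1-D)t}\,\frac{1-e^{-\eta t}}{1-e^{-t}}\ge\eta-\frac{\eta t}{2\sinh(t/2)}\ge0 .$$
The index of the second is
$$(1-e^{-Dt})\Big(\frac1{1-e^{-t}}-\frac1{1-e^{-\alpha t}}\Big)\ge0 .$$
It remains to show that $(\Phi(p+q)-\Phi(q))\hat n$ is completely monotone. By Lemma A.2, it is the limit as $t_0\downarrow0$ of the transforms of
$$\int_{t_0}^\infty\big[n(U,Ve^t)-n(Ue^t,Ve^t)\big]\Pi(t)\,dt.\tag{15}$$
We show that (15) is non-negative.

It vanishes unless $\varepsilon=1-U-V>0$. In that case the substitution $\sigma=e^t-1$ turns it into $\int_0^{\varepsilon/V}F(\sigma)W(\sigma)\,d\sigma$, where
$$F(\sigma)=\sigma^{d-2}\big[(\varepsilon-V\sigma)_+^{-d}-(\varepsilon-(U+V)\sigma)_+^{-d}\big],$$
$$W(\sigma)=V^D\Big(\frac\sigma{1+\sigma}\Big)^{1-D}(1-V-V\sigma)^{-1-\eta}\,\sigma^{1+\eta}\Pi(t)\,\mathbf 1_{t>t_0}.$$
By Lemma A.2, $W$ is non-negative, bounded and non-decreasing on $(0,\varepsilon/V]$, and it vanishes near $0$. So it is a positive mixture of indicators of intervals $(s,\varepsilon/V]$ with $s>0$. For each such $s$,
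$$\int_s^{\varepsilon/V}F(\sigma)\,d\sigma=\frac{s^{d-1}}{(1-d)\varepsilon}\Big[(\varepsilon-Vs)_+^{1-d}-(\varepsilon-(U+V)s)_+^{1-d}\Big]\ge0 .$$
Hence (15) is non-negative. ∎
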